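# Private Least Squares at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm for linear regression with $d$-dimensional subgaussian covariates of unknown covariance. Up to factors polylogarithmic in the sample size, it meets the information-theoretic lower bound for $\delta$ as small as $e^{-\sqrt d}$. For smaller $\delta$, further terms appear. With constant accuracy, constant $\varepsilon$ and $\ell=\log(1/\delta)$, it uses $\widetilde O(d+\ell+(d\ell)^{2/3})$ samples, where the best earlier efficient algorithms need $d\ell^2$ or $d^2+\ell$. We also give reductions from two testing problems that are hard for low-degree polynomials. If these problems are hard for efficient algorithms, our sample complexity is the best possible in polynomial time whenever it is at most $d^2$ and $\delta\ge e^{-d}$.

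## 1 Introduction

We study how many samples an efficient private algorithm needs for least squares. The data are $X\in\mathbb R^{n\times d}$ and $y=X\beta+\xi$. The rows of $X$ have an unknown covariance $\Sigma$, and the noise has variance $\sigma^2$. The goal is an estimate with $\|\tilde\beta-\beta\|_\Sigma\le\sigma\alpha$. Without privacy, $\beta_{\rm ols}=(X^\top X)^{-1}X^\top y$ achieves this from about $d/\alpha^2$ samples, however ill-conditioned $\Sigma$ is.

Write $\ell=\log(1/\delta)$. Brown et al. (2024) gave ISSP, the first efficient private estimator whose sample size is linear in $d$ and free of the condition number. Their main theorem requires

$$n=\widetilde\Omega\Big(\frac d{\alpha^2}+\frac{d\sqrt\ell}{\alpha\varepsilon}+\frac{d\ell^2}{\varepsilon^2}\Big).\tag{1}$$

For $\delta\le n^{-1-\Omega(1)}$, the known lower bounds (Cai et al., 2023; Karwa and Vadhan, 2018) give only

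$$n\gtrsim \frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac\ell\varepsilon.\tag{2}$$

An exponential-time method nearly attains (2) (Liu et al., 2022), and Brown et al. asked whether an efficient one can. For Gaussian data, Anderson et al. (2025) obtain the last two terms of (2) in polynomial time, but their first term is $d^2/\alpha^2$. Diakonikolas et al. (2025) and Adil et al. (2026) give evidence that some gap is inherent when $\delta$ is very small.

In this work we show that there is no gap, beyond logarithmic factors, until $\ell$ reaches $\sqrt d$. Under a hardness assumption, we also determine the size of the gap past that point.

### 1.1 Our Results

Two datasets are *adjacent* if they differ in at most one row. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* (Dwork et al., 2006) if $\Pr[\mathcal A(X,y)\in E]\le e^\varepsilon\Pr[\mathcal A(X',y')\in E]+\delta$ for all adjacent datasets and all events $E$. A mean-zero vector $x$ with covariance $\Sigma$ is *$K$-subgaussian* if $\|\langle x,v\rangle\|_{\psi_2}\le K\|v\|_\Sigma$ for all $v$.

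Set $\bar d=\max\{d,\ell\}$. In our bounds, $\widetilde O$ and $\widetilde\Omega$ hide only factors $(K\log n)^{O(1)}$.

**Theorem 1 (Main Theorem).** Fix $\varepsilon,\alpha\in(0,1)$, $\delta\in(0,\varepsilon/10]$ and $M_0\ge2$.

1. Algorithm 1 is $(\varepsilon,\delta)$-differentially private.
2. Let the $x_i$ be i.i.d., mean zero and $K$-subgaussian with covariance $\Sigma\succ0$. Let $y_i=\beta^\top x_i+\xi_i$, where the $\xi_i$ are i.i.d., independent of $X$, mean zero and $K$-subgaussian with variance $\sigma^2$. Suppose $\|\beta\|,\|\Sigma\|,\|\Sigma^{-1}\|,\sigma,\sigma^{-1}\le M_0$. The output satisfies $\|\tilde\beta-\beta\|_\Sigma\le\sigma\alpha$ with probability at least $1-\delta-1/n$, provided that either
$$n=\widetilde\Omega\Big(\frac d{\alpha^2}+\frac{d+\sqrt d\,\ell}{\alpha\varepsilon}\Big)\tag{3}$$
or
$$n=\widetilde\Omega\bigg(\frac d{\alpha^2}+\frac{\bar d}{\alpha\varepsilon}+\Big(\frac{d\ell}\varepsilon\Big)^{2/3}+\Big(\frac{\bar d^{\,4}d^2\ell^2}{\alpha^8\varepsilon^6}\Big)^{1/7}+\Big(\frac{\bar d^{\,2}\ell}{\alpha^4\varepsilon^3}\Big)^{1/3}\bigg).\tag{4}$$
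3. On every input, the running time is polynomial in $n$, $d$, $1/\varepsilon$, $\ell$ and $\log(M_0/\alpha)$.

Up to the hidden factors, (3) is never larger than (1), because $d\ell/(\alpha\varepsilon)\le d/\alpha^2+d\ell^2/\varepsilon^2$. It matches (2) for all $\alpha$ and $\varepsilon$ when $\ell\le\sqrt d$. For instance, with $\ell=\sqrt d$ and constant $\alpha,\varepsilon$, we use $\widetilde O(d)$ samples, while both earlier efficient algorithms use about $d^2$.

The algorithm needs no outlier thresholds and no estimate of $\sigma$. The range bound $M_0$ does not affect privacy or the sample size, and it may be exponentially large. We do not match the speed of ISSP: our algorithm solves large semidefinite programs.

We fix the following parameters throughout:

$$\varepsilon_0=\varepsilon/16,\quad m=\lceil16\ell/\varepsilon_0\rceil,\quad J=4m,\quad k=J+3=\Theta(\ell/\varepsilon),\quad M=(nM_0)^3,\quad \mathcal B=\{\theta:\|\theta\|\le M\}.$$

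> **Algorithm 1: Min-Max Least Squares**
>
> 1. Replace every row $(x_i,y_i)$ of norm greater than $M$ by zero.
> 2. Run Release (Algorithm 2) on the functions of Appendix D to obtain an estimate $\hat V$ of the residual sum of squares. Set $c^2=\alpha^2\hat V/(20000\,\bar d)$.
> 3. Run Release on the functions $s_0/2c^2,\dots,s_J/2c^2$ of Section 2, with domain $\mathcal B$. Return its output $\tilde\beta$.
>
> If either call returns FAIL, return FAIL.

The three parts of Theorem 1 are Lemmas 9, 12 and 13. Section 2 defines and analyzes the functions $s_j$, and Section 3 analyzes Release. Appendix A discusses further related work, and Appendix B states the tools we cite. Appendix C contains a deferred random-matrix bound. Appendix D estimates the noise level, and Appendix E proves the lower bound.

### 1.2 Optimality

Let $n^*=N_1+N_2+N_3+N_4$, where

$$N_1=\frac d{\alpha^2},\qquad N_2=\frac d{\alpha\varepsilon},\qquad N_3=\Big(\frac{d\ell}\varepsilon\Big)^{2/3},\qquad N_4=\Big(\frac{d^6\ell^2}{\alpha^8\varepsilon^6}\Big)^{1/7}.$$

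For $\ell\le d$, the last term of (4) equals $(N_4^7/d^2)^{1/6}$. If also $n^*\le d^2$, that term is at most $N_4$, so $\widetilde O(n^*)$ samples suffice. The terms $N_1$ and $N_2$ are necessary by (2). The next theorem addresses the other two.

**Theorem 2 (Lower bound).** Let $d\to\infty$, let $N_1+N_2+\ell/\varepsilon\le n\le d^{O(1)}$, and let $D\ge\log^2n$. Suppose that $nD\le N_3$, or that $\ell\le d$ and $nD\le N_4$. Then one of the two testing problems in Appendix E has both of the following properties.

1. Polynomials of degree $D$ have advantage $1+o(1)$ for it.
2. Let $\mathcal A$ be $(\varepsilon,\delta)$-differentially private. Suppose that for all $\beta$ and $\Sigma\succ0$, given $n$ samples with $x_i\sim\mathcal N(0,\Sigma)$ and $\xi_i\sim\mathcal N(0,1)$, it achieves $\|\tilde\beta-\beta\|_\Sigma\le\alpha$ with probability $0.99$. Then two calls to $\mathcal A$ and polynomial extra time solve the problem with probability $0.95$ under each hypothesis.

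Theorem 2 is unconditional. To deduce a lower bound for efficient algorithms, one must assume that these two problems are hard when polynomials of large polylogarithmic degree fail. The first is the well-studied planted sparse vector problem. The second is a variant with labels that we construct. The assumption concerns only these problems, since the general low-degree conjecture has counterexamples (Mao, 2026).

Under this assumption, the polynomial-time sample complexity is $\widetilde\Theta(n^*)$ whenever $e^{-d}\le\delta\le n^{-1-\Omega(1)}$ and $n^*\le d^2$. (An algorithm may ignore samples, so the lower limit on $n$ in Theorem 2 loses nothing.) The term $N_4$ can dominate. For $\alpha=\varepsilon=d^{-1/4}$ and $\ell=d$, it is $d^{23/14}$, while the other three terms equal $d^{3/2}$.

For constant $\alpha$, (4) reduces to $\widetilde\Omega((d+\ell)/\varepsilon+N_3)$, so the bounds also match for $\ell>d$. For small $\alpha$, we leave a gap in parts of the ranges $\ell>d$ and $n^*>d^2$. There the bound of Anderson et al. for Gaussian data can be smaller than ours.

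### 1.3 Techniques

**A deletion game.** ISSP constructs a stable estimator and adds Gaussian noise to it. We instead assign a value to every candidate output $\theta$. With $r_i(\theta)=y_i-x_i^\top\theta$, consider

$$\min_{|T|\le j}\ \max_{|T'|\le J-j,\ \theta'}\ \sum_{i\notin T\cup T'}\big(r_i(\theta)^2-r_i(\theta')^2\big).$$

One player defends $\theta$ by deleting $j$ rows. The other deletes $J-j$ rows and proposes a rival $\theta'$. If a row changes, the defender can delete it by taking one unit of budget from the opponent. The values at levels $j$ and $j+1$ on adjacent datasets are therefore ordered, whatever the data. This property survives when both players use semidefinite relaxations, and the relaxed value $s_j(\theta)$ is convex in $\theta$.

**Privacy through volumes.** We sample from a mixture of the log-concave functions $e^{-s_j/2c^2}$. This is private as long as their integrals differ by a factor of at most $e^{O(\ell)}$, which we check with propose-test-release (Dwork and Lei, 2009).

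**Where the savings come from.** The integrals are governed by typical $\theta$, even though $\delta$ is tiny. The Prékopa–Leindler inequality makes this precise, and it replaces the factor $\sqrt\ell$ of the Gaussian mechanism by $\sqrt{\log n}$. What remains of $\delta$ enters through one number $\Lambda$: the largest share of $X^\top X$ that the relaxation can place on $k$ rows, in any direction. Adding up leverage scores gives only $\Lambda\lesssim kd/n$. Sparse singular value certificates give much less.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_S^2=v^\top Sv$. Put $S=X^\top X$, $F(\theta)=\sum_ir_i(\theta)^2$, $V=F(\beta_{\rm ols})$ and $e_i=r_i(\beta_{\rm ols})$. Then $F(\theta)=V+\|\theta-\beta_{\rm ols}\|_S^2$. In privacy arguments, primes mark quantities computed on an adjacent dataset. The letter $C$ denotes absolute constants, and we assume $n\ge3$.

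## 2 Analysis of the Deletion Game

### 2.1 The Relaxation and Intertwining

We use formal variables $z_1,\dots,z_n$ for deletions and $u\in\mathbb R^d$ for the regression vector. Polynomials are reduced modulo $z_i^2=z_i$, and $|z|=\sum_iz_i$. Let $\mathcal G_r$ be the space of polynomials of degree at most $r$ in $z$ and at most $1$ in $u$.

For $0\le t\le J$, let $\mathcal P_t$ be the set of linear functionals $\mu$, on polynomials of degree at most $4$ in $z$ and at most $2$ in $u$, that satisfy:

- **(P1)** $\mu[1]=1$, and $\mu[g^2]\ge0$ for all $g\in\mathcal G_2$;
- **(P2)** $\mu[(t+3-|z|)g^2]\ge0$ for all $g\in\mathcal G_1$;
- **(P3)** $\mu[\|u\|^2]\le5M^2$.

The offset $3$ only ensures that $\mathcal P_t$ has an interior. These sets are convex, increasing in $t$, independent of the data, and compact (see Section 6). Evaluation at $(z,u)=(0,\theta)$ lies in $\mathcal P_0$ whenever $\|\theta\|\le2M$. By (P1), $\mu$ obeys Cauchy–Schwarz on $\mathcal G_2$ and Jensen's inequality for convex quadratics in $u$. Also, $\mu[z_i]\ge0$ and $\sum_i\mu[z_i]\le k$.

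Define $p_i(\mu)=\mu[1-z_i]$ and $q_i(\mu)=\mu[(1-z_i)r_i(u)^2]\ge0$. The payoff and the values of the game are

$$\Pi(\mu,\nu)=\sum_i\big(q_i(\mu)p_i(\nu)-p_i(\mu)q_i(\nu)\big),\qquad s_j(\theta)=\min_{\mu\in\mathcal P_j,\ \mu[u]=\theta}\ \max_{\nu\in\mathcal P_{J-j}}\Pi(\mu,\nu).$$

The inner maximum is convex in $\mu$, and the constraint $\mu[u]=\theta$ is linear. Hence $s_j$ is convex.

Borrowing a term from Brown et al. (2024), we call data-dependent functions $\varphi_0,\dots,\varphi_J$ *intertwined* if $\varphi'_{j+1}\le\varphi_j$ pointwise, for all $j<J$ and all adjacent datasets. A dataset is adjacent to itself, so this includes $\varphi_{j+1}\le\varphi_j$.

**Claim 3 (Intertwining).** For $t<J$ and $\mu\in\mathcal P_t$, the functional $\mu^{(i)}[f]=\mu[f|_{z_i=1}]$ lies in $\mathcal P_{t+1}$. The functions $s_0,\dots,s_J$ are intertwined.

*Proof.* Substitution preserves (P1) and (P3). For $g\in\mathcal G_1$, put $\tilde g=g|_{z_i=1}$. Then

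$$\mu^{(i)}[(t+4-|z|)g^2]=\mu[(t+3-|z|)\tilde g^2]+\mu[(z_i\tilde g)^2]\ge0,$$

which is (P2). Passing from $\mu$ to $\mu^{(i)}$ sets $p_i$ and $q_i$ to zero. It leaves $\mu[u]$ and all other $p_l,q_l$ unchanged.

Now let the datasets agree outside row $i$, and let $\mu$ attain $s_j(\theta)$. For every $\nu\in\mathcal P_{J-j-1}$,

$$\Pi'(\mu^{(i)},\nu)=\Pi(\mu,\nu^{(i)})\le s_j(\theta).$$

The equality holds because both sides are the same sum over the shared rows. The inequality holds because $\nu^{(i)}\in\mathcal P_{J-j}$. Thus $s'_{j+1}(\theta)\le s_j(\theta)$. ∎

### 2.2 The Game on Good Data

The first two conditions below are those of Brown et al. (2024).

**Definition 4 ($(L,R,\Lambda)$-goodness).** A dataset is *$(L,R,\Lambda)$-good* if $S$ is invertible and the following hold.

1. Bounded leverage: $x_i^\top S^{-1}x_i\le L$ for all $i$.
2. Bounded residuals: $|e_i|\le R$ for all $i$.
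3. Certified spread: $\mu[\sum_iz_i\langle x_i,u-b\rangle^2]\le\Lambda\,\mu[\|u-b\|_S^2]$ for all $\mu\in\mathcal P_J$ and $b\in\mathbb R^d$.

**Claim 5 (Effect of deletions).** Let the data be good with $0<\Lambda\le1/4$. For $\mu\in\mathcal P_J$, $\theta=\mu[u]$ and any $b\in\mathbb R^d$,

$$\sum_iq_i(\mu)\ge F(\theta)-\tfrac12\|\theta-b\|_S^2-(1+4\Lambda)\sum_i\mu[z_i]\,r_i(b)^2.\tag{5}$$

In particular,

$$\sum_iq_i(\mu)\ge V-(1+4\Lambda)\sum_i\mu[z_i]\,e_i^2.\tag{6}$$

*Proof.* Let $a_i=\langle x_i,u-b\rangle$, so that $r_i(u)=r_i(b)-a_i$. We have the identity

$$z_ir_i(u)^2=(1+4\Lambda)z_ir_i(b)^2+\Big(1+\frac1{4\Lambda}\Big)z_ia_i^2-\frac1{4\Lambda}\big(z_i(a_i+4\Lambda r_i(b))\big)^2.$$

Sum over $i$, apply $\mu$, and use certified spread with $\Lambda+1/4\le1/2$. This gives

$$\sum_iq_i(\mu)\ge\mu\big[F(u)-\tfrac12\|u-b\|_S^2\big]-(1+4\Lambda)\sum_i\mu[z_i]r_i(b)^2.$$

The bracketed quadratic is convex, so Jensen's inequality yields (5). Taking $b=\beta_{\rm ols}$ yields (6). ∎

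Define $\Delta(b)=\|X(b-\beta_{\rm ols})\|_\infty$ and $\mathrm{err}(b)=k\big(4\Lambda R^2+4R\Delta(b)+2\Delta(b)^2\big)$.

**Claim 6 (The extreme levels).** Let the data be good with $0<\Lambda\le1/4$ and $\beta_{\rm ols}\in\mathcal B$. For all $\theta\in\mathcal B$ and $b\in\mathbb R^d$,

$$s_0(\theta)\le\|\theta-\beta_{\rm ols}\|_S^2+\mathrm{err}(\theta),\qquad s_J(\theta)\ge\|\theta-\beta_{\rm ols}\|_S^2-\tfrac12\|\theta-b\|_S^2-\mathrm{err}(b).$$

*Proof.* For the first bound, let $\mu$ be evaluation at $(0,\theta)$. By (6), every $\nu\in\mathcal P_J$ satisfies

$$\Pi(\mu,\nu)\le F(\theta)-V+\sum_i\nu[z_i]\big((1+4\Lambda)e_i^2-r_i(\theta)^2\big).$$

The coefficient of each $\nu[z_i]$ is at most $4\Lambda R^2+2R\Delta(\theta)$.

For the second bound, let $\nu$ be evaluation at $(0,\beta_{\rm ols})$. By (5), every $\mu\in\mathcal P_J$ with $\mu[u]=\theta$ satisfies

$$\Pi(\mu,\nu)\ge F(\theta)-V-\tfrac12\|\theta-b\|_S^2-\sum_i\mu[z_i]\big((1+4\Lambda)r_i(b)^2-e_i^2\big).$$

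Here each term in parentheses is at most $4\Lambda R^2+4R\Delta(b)+2\Delta(b)^2$. In both sums the weights are nonnegative and total at most $k$. ∎

## 3 Analysis of Release

Release takes intertwined convex functions $\varphi_0,\dots,\varphi_J$ on a ball that does not depend on the data. Put $f_j=e^{-\varphi_j}$ and $Z_j=\int f_j$, so that $Z_0\le\dots\le Z_J$. Define

$$\mathrm{SCORE}=\min\Big\{m,\ \min_{0\le j\le m}\Big(j+\frac1{\varepsilon_0}\log\frac{Z_{J-j}}{Z_j}\Big)\Big\}.$$

> **Algorithm 2: Release**
>
> 1. Compute estimates $\hat Z_j$ that, with probability $1-\delta^4$, are all within a factor $e^{\pm\varepsilon_0/2}$ of $Z_j$.
> 2. Compute $\widehat{\mathrm{SCORE}}$ from the $\hat Z_j$ by the formula above. If $\widehat{\mathrm{SCORE}}+\mathrm{Lap}(1/\varepsilon_0)>m/2$, return FAIL.
> 3. Choose $j\in\{0,\dots,3m\}$ with probability proportional to $e^{-\varepsilon_0j}\hat Z_j$.
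> 4. Return a sample from $f_j/Z_j$, up to total variation error $\delta^4$.

Call a run *ideal* if the estimates meet their guarantee and the sampling is exact. The true output distribution is within total variation $2\delta^4$ of a mixture of ideal runs. In an ideal run, $|\widehat{\mathrm{SCORE}}-\mathrm{SCORE}|\le1$.

**Claim 7 (Release is private).** On intertwined functions, Release is $(\varepsilon/2,\delta/2)$-differentially private.

*Proof.* **The score has sensitivity one.** If $\mathrm{SCORE}<m$, it is attained at some $j<m$. Intertwining gives $Z'_{j+1}\ge Z_j$ and $Z'_{J-j-1}\le Z_{J-j}$. Using the index $j+1$ shows that $\mathrm{SCORE}'\le\mathrm{SCORE}+1$. The same inequality is trivial if $\mathrm{SCORE}=m$.

Now compare ideal runs on adjacent datasets, with any fixed values of the estimates. The estimated scores differ by at most $3$. So the probabilities of passing, and those of failing, agree within a factor $e^{3\varepsilon_0}$.

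**One score equals $m$.** Both estimated scores are then at least $m-2$. Each run passes with probability at most $\frac12e^{-\varepsilon_0(m/2-2)}\le\delta^8$, so the outputs are within total variation $\delta^8$.

**Both scores are below $m$.** Let $\bar f=\sum_{j\le3m}e^{-\varepsilon_0j}f_j$, $\bar Z=\int\bar f$, and $\delta_0=e^{-\varepsilon_0m}\le\delta^{16}$. The bound on the score and monotonicity give $Z_{3m}\le e^{\varepsilon_0m}Z_m$. Hence

$$e^{-3\varepsilon_0m}Z_{3m}\le\delta_0e^{-\varepsilon_0m}Z_m\le\delta_0\bar Z.$$

Using $f_j\le f'_{j+1}$ for $j<3m$, we obtain for every event $E$

$$\int_E\bar f\le e^{\varepsilon_0}\int_E\bar f'+\delta_0\bar Z.$$

Exchanging the datasets and taking $E$ to be the whole ball gives $(1-\delta_0)\bar Z'\le e^{\varepsilon_0}\bar Z$. Since $\delta\le\varepsilon/10$, we have $(1-\delta_0)^{-1}\le e^{\varepsilon_0}$. Therefore

$$\int_E\bar f/\bar Z\le e^{3\varepsilon_0}\int_E\bar f'/\bar Z'+\delta_0.$$

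Given that it passes, an ideal run has density within $e^{\pm\varepsilon_0}$ of $\bar f/\bar Z$. Including the test, the two ideal runs are $(8\varepsilon_0,2\delta_0)$-indistinguishable.

These bounds pass to mixtures. The true algorithm is thus private with parameters $8\varepsilon_0=\varepsilon/2$ and $\delta^8+2\delta^4(1+e^{\varepsilon/2})\le\delta/2$. ∎

**Claim 8 (Release succeeds).** Suppose $Z_J\le e^{2\ell}Z_0$. For every set $E$, the probability that Release fails or returns a point of $E$ is at most $3\delta^4+\int_Ef_J/Z_0$.

*Proof.* The index $j=0$ gives $\mathrm{SCORE}\le m/8$. An ideal run then has $\widehat{\mathrm{SCORE}}\le m/4$, and it fails with probability at most $e^{-\varepsilon_0m/4}\le\delta^4$. Finally, $f_j/Z_j\le f_J/Z_0$ for every $j$. ∎

## 4 Privacy Analysis of Algorithm 1

**Lemma 9 (Main privacy guarantee).** Algorithm 1 is $(\varepsilon,\delta)$-differentially private.

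*Proof.* Step 1 acts on each row separately, so it preserves adjacency. The functions in Step 2 are intertwined by Claim 21. For each fixed $c$, the functions in Step 3 are intertwined by Claim 3. Claim 7 and adaptive composition complete the proof. ∎

## 5 Utility Analysis of Algorithm 1

We begin with a fixed good dataset.

**Claim 10 (Output on good data).** There is a constant $C_1$ with the following property. Let the data be $(L,R,\Lambda)$-good, where

$$0<\Lambda\le\frac14,\qquad L\log n\le\frac\varepsilon{C_1},\qquad c^2\ge C_1R^2\Big(\frac\Lambda\varepsilon+\frac{L\log n}{\varepsilon^2}\Big).\tag{7}$$

Suppose $\mathcal B$ contains the ellipsoid $\{\theta:\|\theta-\beta_{\rm ols}\|_S^2\le4dc^2\}$. Then, with probability at least $1-4\delta^4$, Step 3 returns $\tilde\beta$ with $\|\tilde\beta-\beta_{\rm ols}\|_S^2\le54\bar dc^2$.

*Proof.* Substitute $\theta=\beta_{\rm ols}+cS^{-1/2}g$, and extend each $f_j$ by zero outside $\mathcal B$. We integrate against $(2\pi)^{-d/2}dg$, which does not change ratios of integrals. Let $\psi(g)=\mathrm{err}(\theta)/2c^2$, and let $\Psi=\mathbb E\psi(G)$ for $G\sim\mathcal N(0,I)$.

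At $g=G$, the quantity $\Delta(\theta)$ is the largest magnitude among $n$ centered Gaussians of variance at most $c^2L$. So $\mathbb E\Delta^2\le Cc^2L\log n$, and

$$\Psi\le Ck\Big(\frac{\Lambda R^2}{c^2}+\frac{R\sqrt{L\log n}}c+L\log n\Big)\le\frac\ell3.$$

The last step uses (7) with large $C_1$, together with $k=O(\ell/\varepsilon)$.

**Lower bound on $Z_0$.** By Claim 6, $f_0(g)\ge e^{-\|g\|^2/2-\psi(g)}$ whenever $\|g\|^2\le4d$. By Markov's inequality, the events $\|G\|^2\le4d$ and $\psi(G)\le2\Psi$ hold together with probability at least $1/4$. Hence $Z_0\ge e^{-2\Psi}/4$.

**Upper bound on $Z_J$.** By Claim 6, for all $g,h\in\mathbb R^d$,

$$f_J(g)\cdot e^{-\|h\|^2/2-\psi(h)}\le\exp\Big(-\frac{\|g\|^2}2-\frac{\|h\|^2}2+\frac{\|g-h\|^2}4\Big)=e^{-\|(g+h)/2\|^2}.\tag{8}$$

The Prékopa–Leindler inequality (Fact 14) gives $Z_J\cdot\mathbb Ee^{-\psi(G)}\le1$. Jensen's inequality then gives $Z_J\le e^\Psi$. Thus $Z_J/Z_0\le4e^{3\Psi}\le e^{2\ell}$, and Claim 8 applies.

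**The tail.** Setting $h=0$ in (8) and using $\psi(0)\le\Psi$ gives $f_J(g)\le e^{\Psi-\|g\|^2/4}$. The integral of $e^{-\|g\|^2/8}$ is $2^d$. So, for $t=6d+48\ell\le54\bar d$,

$$\frac1{Z_0}\int_{\|g\|^2>t}f_J\le4e^{3\Psi}\,2^de^{-t/8}\le\delta^4.\qquad∎$$

**Lemma 11 (Subgaussian data is good).** In the model of Theorem 1, suppose $n=\widetilde\Omega(d+k)$. With probability at least $1-1/n$, both of the following hold.

1. We have $\frac n2\Sigma\preceq S\preceq2n\Sigma$, $\ \|\beta_{\rm ols}-\beta\|_S^2=\widetilde O(\sigma^2d)$, and $n\sigma^2/4\le V\le\|\xi\|^2\le2n\sigma^2$.
2. The data is $(L,R,\Lambda)$-good with $L=\widetilde O(d/n)$, $R=\widetilde O(\sigma)$ and
$$\Lambda=\widetilde O\bigg(\frac dn+\min\Big\{\frac{k\sqrt d}n,\ \frac{\sqrt{kd}}{n^{3/4}}+\sqrt{\frac kn}\Big\}\bigg).\tag{9}$$

*Proof.* We prove (9) in Appendix C. The other bounds follow from standard concentration inequalities (Vershynin, 2018), as in Brown et al. (2024), and each fails with probability $O(n^{-2})$.

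Covariance concentration gives the bounds on $S$. Norm concentration gives $x_i^\top\Sigma^{-1}x_i=\widetilde O(d)$ for all $i$, and hence the bound on $L$. Let $H=XS^{-1}X^\top$. This is a rank-$d$ projection independent of $\xi$, and $\|\langle\xi,w\rangle\|_{\psi_2}\le CK\sigma\|w\|$ for all $w$. So every entry of $e=(I-H)\xi$ is $\widetilde O(\sigma)$, and $\|\beta_{\rm ols}-\beta\|_S^2=\|H\xi\|^2=\widetilde O(\sigma^2d)$. Bernstein's inequality gives $n\sigma^2/2\le\|\xi\|^2\le2n\sigma^2$. Finally, $V=\|\xi\|^2-\|H\xi\|^2$. ∎

**Lemma 12 (Main accuracy guarantee).** Part 2 of Theorem 1 holds.

*Proof.* Both (3) and (4) imply $n=\widetilde\Omega(d/\alpha^2+\bar d/(\alpha\varepsilon))$. Condition on the event of Lemma 11. Then

$$\|\beta_{\rm ols}-\beta\|_\Sigma\le\sigma\alpha/2,\qquad L\log n\le\varepsilon/C_1,\qquad V\ge\max\{4kR^2,M^{-2}\}.$$

Every row has norm at most $3\sqrt{2n}M_0^{3/2}\le M$, so Step 1 changes nothing. Also, $\mathcal B$ contains every $\theta$ with $\|\theta-\beta\|_\Sigma\le\sigma$.

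Next, $\Lambda\le1/4$. Under (3) this follows from the first branch of (9), since $n=\widetilde\Omega(d+k\sqrt d)$. Under (4) it follows from the second branch, since $n=\widetilde\Omega(d+k+(kd)^{2/3})$.

By Claim 21, with probability $1-4\delta^4$ we have $V/15\le\hat V\le15V$. In that case $c^2=\Theta(\alpha^2\sigma^2n/\bar d)$, and

$$\frac2n\cdot54\bar dc^2\le\frac{\sigma^2\alpha^2}4.\tag{10}$$

In particular, $\mathcal B$ contains the ellipsoid of Claim 10. The last condition in (7) now reads

$$\frac{\alpha^2n}{\bar d}=\widetilde\Omega\Big(\frac\Lambda\varepsilon+\frac d{n\varepsilon^2}\Big).$$

The term $d/(n\varepsilon^2)$, and the part $d/n$ of $\Lambda$, are covered by $n=\widetilde\Omega(\bar d/(\alpha\varepsilon))$. For the rest of $\Lambda$ there are two options.

- The first branch of (9) requires $n^2=\widetilde\Omega(\bar d\sqrt d\,\ell/(\alpha\varepsilon)^2)$. This follows from (3).
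- The second branch requires $n^7=\widetilde\Omega(\bar d^{\,4}d^2k^2/(\alpha^8\varepsilon^4))$ and $n^3=\widetilde\Omega(\bar d^{\,2}k/(\alpha^4\varepsilon^2))$. These are the last two terms of (4).

Claim 10 and (10) give $\|\tilde\beta-\beta_{\rm ols}\|_\Sigma\le\sigma\alpha/2$, and the triangle inequality gives the result. The total failure probability is at most $1/n+8\delta^4\le1/n+\delta$. ∎

## 6 Running-Time Analysis of Algorithm 1

**Lemma 13 (Running time).** Part 3 of Theorem 1 holds.

*Proof.* Represent $\mu$ by its $O(n^4d^2)$ values on nonconstant monomials. Conditions (P1) and (P2) say that two explicit matrices are positive semidefinite, so membership in $\mathcal P_t$ can be checked efficiently.

**Outer ball.** Let $z_T$ be a product of at most two of the $z_i$, and let $w\in\{1,u_1,\dots,u_d\}$. Applying (P1) to $(1-z_T)w$ gives $\mu[(z_Tw)^2]\le\mu[w^2]\le5M^2$. Every monomial is a product of two such terms $z_Tw$. By Cauchy–Schwarz, every coordinate of $\mu$ has magnitude at most $5M^2$.

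**Inner ball.** Let $\|\theta\|\le2M$. Draw $z$ uniformly from the Boolean vectors with $|z|\le2$, and independently draw $u\sim\mathcal N(\theta,I/d)$. Each coefficient of a multilinear quadratic in $z$ is a signed sum of at most four of its values on these vectors. So, for the expectation under this distribution, both matrices have least eigenvalue at least $(ndM)^{-O(1)}$. Condition (P3) holds with slack. Thus $\mathcal P_t$, and its slice $\{\mu[u]=\theta\}$, each contain a known ball of radius $(ndM)^{-O(1)}$ in their affine hulls.

After Step 1, the coefficients of $\Pi$ are at most $(ndM)^{O(1)}$. Two nested applications of Fact 19(a) therefore evaluate $s_j$ to any precision in polynomial time. One application evaluates each quantity $V_j$ of Appendix D.

The function $s_j$ is convex and bounded by $(ndM)^{O(1)}$ on the ball of radius $2M$, so it is $(ndM)^{O(1)}$-Lipschitz on $\mathcal B$. Also, $\hat V\in[M^{-4},M^4]$ always. Fact 19(b) now implements the $O(\ell/\varepsilon)$ integrations and the two sampling steps, with the $\hat Z_j$ stored as logarithms. ∎

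## A Additional Related Work

**Private linear regression.** Perturbing the sufficient statistics takes about $d^{3/2}$ samples (Wang, 2018). Gradient methods can be linear in $d$, but they pay for the condition number (Varshney et al., 2022). Chen et al. (2026) obtain sample complexity linear in $d$ under pure privacy, for isotropic Gaussian covariates.

**Sources of the algorithm.** Exponential mechanisms with sum-of-squares scores are due to Hopkins et al. (2022, 2023). Anderson et al. (2025) adapt them to an unknown geometry. Testing a ratio of volumes before sampling appears in Brown et al. (2021) and Amin et al. (2023). Fang et al. (2022) and Linder et al. (2025) optimize over deletions to obtain interleaved scalar statistics. Min-max comparisons of truncated or trimmed losses are used in robust regression (Audibert and Catoni, 2011; Oliveira and Resende, 2023). The use of Prékopa–Leindler in (8) is the argument of Maurey (1991).

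Our contribution is the relaxed game with a shared budget, together with its volume analysis. It needs certificates for only $O(\ell/\varepsilon)$ deletions, even when $\ell\ll d$.

**Certificates.** The second branch of (9) is the rate of Diakonikolas et al. (2025), who certify it up to an arbitrarily small power of $d$ and suggest that it may help private estimation. The first branch is folklore. Appendix C applies their cycle-polynomial method to our particular relaxation. The passage from Gaussian to subgaussian data follows Diakonikolas et al. (2024).

**Hardness.** Mao and Wein (2021) establish the low-degree threshold $n\approx\eta^2d^2$ for planted vectors of density $\eta$. Setting $\eta n=\ell/\varepsilon$ gives $N_3$. Diakonikolas et al. (2025) and Adil et al. (2026) draw consequences of this threshold for private estimation, through the link between privacy and robustness (Georgiev and Hopkins, 2022). Our reductions are direct and need only constant success probability. Matching three moments conditionally on the label is an idea of Diakonikolas, Kong and Stewart (2019). To our knowledge, the term $N_4$ is new, both as an upper bound and as a lower bound.

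## B Preliminaries

**Fact 14 (Prékopa–Leindler).** If nonnegative measurable functions on $\mathbb R^d$ satisfy $f_1(g)f_2(h)\le f_3((g+h)/2)^2$ for all $g,h$, then $\int f_1\int f_2\le(\int f_3)^2$.

**Fact 15 (Talagrand's comparison; Vershynin, 2018, §8.5–8.6).** Let $Y$ be a mean-zero vector with $\|\langle Y,w\rangle\|_{\psi_2}\le K\|w\|$ for all $w$. Let $G$ be standard Gaussian of the same dimension. For every seminorm $\|\cdot\|_\star\le\|\cdot\|$, with probability at least $1-2e^{-t^2}$ we have $\|Y\|_\star\le CK(\mathbb E\|G\|_\star+t)$.

**Fact 16 (Matrix Rosenthal; Chen et al., 2012, Theorem A.1).** Let $B$ be the vertical stack of independent random matrices $B_1,\dots,B_n$ with at most $N$ columns, where $N\ge3$. For $q\ge2\log N$,

$$(\mathbb E\|B\|^q)^{1/q}\le\Big\|\sum_i\mathbb EB_i^\top B_i\Big\|^{1/2}+C\sqrt q\,\big(\mathbb E\max_i\|B_i\|^q\big)^{1/q}.$$

**Fact 17 (Bakry–Émery; see Ledoux, 2001).** Let $d\ge8$ and $0\preceq Q\preceq(d/8)I$. If $v$ has density proportional to $e^{-v^\top Qv}$ on the unit sphere, then $\Pr[\langle v,w\rangle\ge t]\le e^{-dt^2/4}$ for all unit $w$ and $t\ge0$.

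Indeed, the Ricci curvature plus the Hessian of the potential is at least $d-2-2\|Q\|\ge d/2$, and $\mathbb Ev=0$ by symmetry.

**Fact 18 (Group privacy).** If $\mathcal A$ is $(\varepsilon,\delta)$-differentially private and two datasets differ in at most $t$ rows, then $\Pr[\mathcal A(X,y)\in E]\le e^{t\varepsilon}(\Pr[\mathcal A(X',y')\in E]+\delta/\varepsilon)$.

**Fact 19 (Grötschel et al., 1988, §4.3; Lovász and Vempala, 2006).** Let $\mathcal K$ be a convex body with a membership oracle. Suppose it contains a known ball of radius $1/\Gamma$ and lies in a ball of radius $\Gamma\ge2$. Let $\varphi$ be convex and $\Gamma$-Lipschitz, with an oracle that evaluates it to any requested precision. In time polynomial in the dimension and $\log(\Gamma/\zeta)$, one can:

- (a) compute $\min_{\mathcal K}\varphi$ to additive error $\zeta$;
- (b) sample from the density proportional to $e^{-\varphi}$ on $\mathcal K$ with total variation error $\zeta$, and, with a further factor $\mathrm{poly}(1/\gamma)$, estimate $\int_{\mathcal K}e^{-\varphi}$ within a factor $e^{\pm\gamma}$ with probability $1-\zeta$.

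## C Deferred Proofs

We prove (9). For $Y\in\mathbb R^{n\times d}$ with rows $Y_i$, define

$$\|Y\|_\star^2=\sup_\mu\ \mu\Big[\sum_iz_i\langle Y_i,u\rangle^2\Big].$$

The supremum is over functionals that satisfy (P1), (P2) with $t=J$, and $\mu[\|u\|^2]\le1$. Each $\mu$ gives a nonnegative quadratic form in $Y$ that is at most $\|Y\|_F^2$. So $\|\cdot\|_\star$ is a seminorm dominated by the Frobenius norm.

**Claim 20.** If $d,k\le n$ and $G\in\mathbb R^{n\times d}$ is standard Gaussian, then

$$\mathbb E\|G\|_\star^2=\widetilde O\big(d+\min\{k\sqrt d,\ \sqrt{kd}\,n^{1/4}+\sqrt{kn}\}\big).$$

*Proof of (9).* The matrix $Y=X\Sigma^{-1/2}$ has independent isotropic $K$-subgaussian rows, so it is $CK$-subgaussian as a vector in $\mathbb R^{nd}$. By Fact 15, $\|Y\|_\star^2$ obeys the bound of Claim 20 with probability $1-n^{-2}$. Conditions (P1) and (P2) are preserved by affine changes of $u$. Therefore, for all $\mu\in\mathcal P_J$ and all $b$,

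$$\mu\Big[\sum_iz_i\langle x_i,u-b\rangle^2\Big]\le\|Y\|_\star^2\,\mu[\|u-b\|_\Sigma^2]\le\frac2n\|Y\|_\star^2\,\mu[\|u-b\|_S^2].\qquad∎$$

*Proof of Claim 20.* Let $g_i$ be the rows of $G$, and let $d_0=\max_i\|g_i\|^2$, so that $\mathbb Ed_0=\widetilde O(d)$. Fix an admissible $\mu$. Put $t_i=z_i\langle g_i,u\rangle$ and $T=\mu[\sum_it_i^2]$.

**The first branch.** Let $w=\sum_it_ig_i$. Then $T=\mu[\langle w,u\rangle]$, so $T^2\le\mu[\|w\|^2]$. Since $t_it_j=(z_jt_i)(z_it_j)$, conditions (P1) and (P2) give

$$\sum_{i\ne j}|\mu[t_it_j]|\le\frac12\sum_{i\ne j}\mu[z_jt_i^2+z_it_j^2]\le kT.$$

Expanding $\|w\|^2$ yields $T\le d_0+k\max_{i\ne j}|\langle g_i,g_j\rangle|$. The right side has expectation $\widetilde O(d+k\sqrt d)$.

**Reducing the second branch to a quartic.** Let $A_i=g_ig_i^\top-I$ and $P=\sum_iz_iA_i$, and let $Q=\sum_{i\ne j}z_iz_jA_iA_j$, which is symmetric. Then $P^2=Q+\sum_iz_iA_i^2$ and $A_i^2=(\|g_i\|^2-2)g_ig_i^\top+I$. Hence

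$$T\le k+\mu[u^\top Pu]\le k+\mu[\|Pu\|^2]^{1/2}\le k+\big(\mu[u^\top Qu]+d_0T+k\big)^{1/2}.\tag{11}$$

By Lagrange's identity, $\|Q\|_F^2\|u\|^2-\|Qu\|^2$ is a sum of squares from $\mathcal G_2$. So $\mu[u^\top Qu]^2\le\mu[\|Q\|_F^2\|u\|^2]$. We split

$$\|Q\|_F^2=\sum_{i_1\ne i_2,\ i_3\ne i_4}z_{i_1}z_{i_2}z_{i_3}z_{i_4}\operatorname{tr}(A_{i_1}A_{i_2}A_{i_3}A_{i_4})$$

according to the number of distinct indices.

- Four distinct indices give $(z\otimes z)^\top W(z\otimes z)$. Here $W$ has the trace in row $(i_1,i_3)$ and column $(i_2,i_4)$ when the indices are distinct, and is zero elsewhere.
- Three distinct indices give $\sum_rz_r\,z^\top W^{(r)}z$. Here $W^{(r)}_{ij}=2\operatorname{tr}(A_r^2A_iA_j)+2\operatorname{tr}(A_rA_iA_rA_j)$ when $r,i,j$ are distinct, and is zero elsewhere.
- Two distinct indices give a sum of terms $z_iz_j$ over ordered pairs $i\ne j$, with coefficients at most $2\|A_iA_j\|_F^2$.

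Let $\Gamma=\|W\|+\max_r\|W^{(r)}\|+2\max_{i\ne j}\|A_iA_j\|_F^2$. Since $z_i=z_i^2$, the polynomial $\Gamma|z|^2-\|Q\|_F^2$ is a sum of squares of quadratics in $z$. Moreover, $k^2-|z|^2=(k-|z|)(k+\sum_iz_i^2)$, so (P2) gives $\mu[|z|^2\|u\|^2]\le k^2$. Thus $\mu[u^\top Qu]\le k\sqrt\Gamma$, and (11) gives

$$T\le C\big(d_0+k+\sqrt k\,\Gamma^{1/4}\big).$$

It remains to show that $\mathbb E\Gamma=\widetilde O(n^2+nd^2)$.

**A moment inequality.** Let $q=\lceil8\log n\rceil$, and write $\|B\|_{L^q}=(\mathbb E\|B\|^q)^{1/q}$. A maximum over at most $n^2$ terms costs only a constant factor in this norm. For $i\ne j$,

$$\|A_i\|_F\le\|g_i\|^2+\sqrt d,\qquad\|A_iA_j\|_F\le|\langle g_i,g_j\rangle|\,\|g_i\|\|g_j\|+\|g_i\|^2+\|g_j\|^2+\sqrt d.$$

In $L^{4q}$ these are $\widetilde O(d)$ and $\widetilde O(d^{3/2})$, respectively. So the last term of $\Gamma$ has expectation $\widetilde O(d^3)$.

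Let $\mathbb S$ be the Euclidean space of symmetric $d\times d$ matrices. Define $\Phi:\mathbb S\to\mathbb R^n$ by $\Phi(U)=(\langle A_i,U\rangle)_i$, and let $\phi$ be its first row. We have $\mathbb E\langle A_i,U\rangle^2=2\|U\|_F^2$. So, for any fixed map $\mathcal T$ whose domain has dimension at most $n^4$, Fact 16 gives

$$\|(\Phi\otimes I)\mathcal T\|_{L^q}\le\sqrt{2n}\,\|\mathcal T\|+C\sqrt q\,\|(\phi\otimes I)\mathcal T\|_{L^q}.\tag{12}$$

Thus $\Phi$ is replaced either by the identity, at a cost of $\sqrt{2n}$, or by a single row, at a logarithmic cost.

**Bounding $W$.** Color $[n]$ uniformly at random with four colors. Keep the entries of $W$ in which $i_s$ has color $s$ for every $s$. The average of the resulting matrices is $4^{-4}W$. For a fixed coloring, the kept block is distributed as a submatrix of

$$(\Phi_1\otimes\Phi_3)\,\mathcal C\,(\Phi_2\otimes\Phi_4)^\top.$$

Here the $\Phi_s$ are independent copies of $\Phi$, and $\langle U_1\otimes U_3,\mathcal C(U_2\otimes U_4)\rangle=\operatorname{tr}(U_1U_2U_3U_4)$. This form is an inner product after a permutation of tensor coordinates, so $\|\mathcal C\|\le1$.

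Apply (12) to each $\Phi_s$ in turn, conditioning on the others and transposing when needed. Consider a resulting term in which $f$ of the four maps have become single rows, given by independent copies $A,A',\dots$ of $A_1$.

- If $f\le2$, its norm is at most the product of their Frobenius norms, which is $\widetilde O(d^f)$.
- If $f=3$, its norm is at most $\|AA'\|_F\|A''\|_F=\widetilde O(d^{5/2})$.
- If $f=4$, its norm is at most $\|AA'\|_F\|A''A'''\|_F=\widetilde O(d^3)$.

Using $d\le n$, we conclude that

$$\|W\|_{L^q}=\widetilde O\big(n^2+n^{3/2}d+nd^2+n^{1/2}d^{5/2}+d^3\big)=\widetilde O(n^2+nd^2).$$

**Bounding $W^{(r)}$.** Condition on $A_r$. Repeat the argument with two colors and the form $(U,U')\mapsto\operatorname{tr}(A_r^2UU')+\operatorname{tr}(A_rUA_rU')$. With zero, one or two single rows, the norm is at most $2\|A_r\|^2$, $\ 2\|A_r\|\|A_rA\|_F$, or $2\|A_rA\|_F\|A_rA'\|_F$, respectively. Hence $\|W^{(r)}\|_{L^q}=\widetilde O(nd^2+n^{1/2}d^{5/2}+d^3)=\widetilde O(nd^2)$. ∎

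## D Estimation of $\sigma^2$

Let $V_j=\min_{\mu\in\mathcal P_j}\sum_iq_i(\mu)$ and $v_j=\log(V_j+M^{-2})$. After Step 1 we have $0\le V_j\le nM^2$, so $|v_j|\le3\log M$. On the interval $|t|\le4\log M$, define the convex functions

$$\varphi_j(t)=4\ell\big[(v_j-1-t)_++(t-v_{J-j}-1)_+\big].$$

Step 2 runs Release on these functions and sets $\hat V=e^t$, where $t$ is the output.

**Claim 21.** The functions $\varphi_j$ are intertwined. Suppose the data is $(L,R,\Lambda)$-good with $0<\Lambda\le1/4$, that $\beta_{\rm ols}\in\mathcal B$, and that $V\ge\max\{4kR^2,M^{-2}\}$. Then $V/15\le\hat V\le15V$ with probability at least $1-4\delta^4$.

*Proof.* Replacing $\mu$ by $\mu^{(i)}$, as in Claim 3, shows that $V'_{j+1}\le V_j$. Hence $v'_{j+1}\le v_j$ and $v'_{J-j-1}\ge v_{J-j}$. This gives intertwining.

Inequality (6) and evaluation at $(0,\beta_{\rm ols})$ give $V/2\le V_J\le V_0\le V$. So $0\le v_0-v_J\le1$. The function $f_0$ equals one on $[v_0-1,v_J+1]$, so $Z_0\ge1$. Also, $Z_J\le3+1/(2\ell)\le e^{2\ell}$. The integral of $f_J$ outside $[v_J-2,v_0+2]$ is at most $\delta^4$. Claim 8 and the bound $2e^2<15$ complete the proof. ∎

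## E Lower Bound

We work under the hypotheses of Theorem 2. Direct calculation gives

$$N_4^7=\frac{\ell^2}dN_1N_2^6=\frac{\ell^2}{\varepsilon^2}N_1^2N_2^4=N_3^3\Big(\frac d{\alpha^2\varepsilon}\Big)^4.\tag{13}$$

If $\ell\le\sqrt d$, then $N_3,N_4\le N_1+N_2\le n$. So the hypotheses force $\ell>\sqrt d$. Since $1/\varepsilon\le n\le d^{O(1)}$, it follows that $\delta/\varepsilon=e^{-(1-o(1))\ell}$. Set

$$\eta=\frac\ell{600\,\varepsilon n}\le\frac1{600},$$

and note that $\eta n\to\infty$.

### E.1 The Testing Problems

We observe $2n$ pairs $(x_i,\xi_i)\in\mathbb R^d\times\mathbb R$. Under the null hypothesis they are i.i.d. standard Gaussian. Under the planted hypothesis, a unit vector $v$ is drawn uniformly. The pairs are then i.i.d. with

$$\xi\sim\mathcal N(0,1),\qquad x=sv+x^\perp,$$

where $x^\perp\sim\mathcal N(0,I-vv^\top)$ is independent of $(s,\xi)$. The two problems differ in the law of $s$ given $\xi$.

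**Problem A (used when $nD\le N_3$).** Independently of $\xi$, let $s=0$ with probability $1-\eta$. Otherwise let $s\sim\mathcal N(0,a^2)$, where $a^2=1/\eta$.

**Problem B (used when $N_3<nD\le N_4$ and $\ell\le d$).** For a small absolute constant $\kappa\in(0,1)$, set

$$\rho=10\alpha\sqrt{\ell/d},\qquad a=\frac{2\rho\sqrt{\log n}}{\kappa\eta},\qquad\lambda=\tfrac52\eta a^2,\qquad w_0=\rho\xi\cdot\mathbf 1\{|\xi|\le2\sqrt{\log n}\}.$$

Let $s=\sqrt{1-\lambda}\,g+w$, where $g$ is an independent standard Gaussian. Given $\xi$, we set $w=w_0$ with probability $1-\eta$. Otherwise $w=aU$, where the law of $U\in\{\pm1,\pm2\}$ is chosen so that the first three conditional moments of $w$ are $0,\lambda,0$.

Such a law exists. Since $|w_0|\le\kappa\eta a$, the required moments of $U$ are within $\kappa$ of $0,\frac52,0$, which are the moments of the uniform law. The Vandermonde system on four points is invertible, so its solution is positive for small $\kappa$. Also, the last identity in (13) gives $nD\le d/(\alpha^2\varepsilon)$. Hence $\lambda=\Theta(\alpha^2\varepsilon n\log n/d)=o(1)$, and $s$ is well defined.

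In both problems,

$$\frac{n\eta^2a^8}{d^2}=O(D^{-3}),\qquad\frac{a^4}d=O(D^{-2}).\tag{14}$$

In Problem A, the first quantity is $O((n/N_3)^3)$, and the second is at most the first because $n\ge d$. In Problem B, the first is $O((n/N_4)^7\log^4n)=O(D^{-5})$. There the middle identity in (13) gives $\ell^2/\varepsilon^2\ge nD^7$, so $n\eta^2\ge1$. The second quantity is then at most the square root of the first.

### E.2 Low-Degree Polynomials

The degree-$D$ *advantage* $\mathrm{Adv}_D$ is the largest planted expectation of a degree-$D$ polynomial whose second moment under the null is one.

*Proof of Theorem 2, part 1.* Let $h_j$ be the orthonormal Hermite polynomials, and put $\chi_j=\mathbb E\big[(\mathbb E[h_j(s)\mid\xi])^2\big]$. The first three conditional moments of $s$ are Gaussian, so $\chi_0=1$ and $\chi_1=\chi_2=\chi_3=0$. We claim that $\chi_j\le\eta^2(Ca)^{2j}$ for $j\ge4$.

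In Problem A, we use $|\mathbb Eh_j(\mathcal N(0,t))|\le|t-1|^{j/2}$. This gives $|\mathbb Eh_j(s)|\le1+\eta a^j\le2\eta a^j$.

In Problem B, we have $\mathbb E[h_j(s)\mid\xi]=\mathbb E[(w+\mathrm i\sqrt\lambda\,g)^j\mid\xi]/\sqrt{j!}$. The claim follows from the bounds $\mathbb E[|w|^j\mid\xi]\le2\eta(2a)^j$, $\ \lambda^{j/2}\le\eta(2a)^j$ and $\mathbb E|g|^j\le2^{j/2}\sqrt{j!}$.

The $\xi_i$ have the same law under both hypotheses. Condition on them and expand in the Hermite basis of the $x_i$. For a multi-index $\pi$ of total degree $j$,

$$\mathbb E[h_\pi(x)\mid v,\xi]=\sqrt{j!/\pi!}\ v^\pi\,\mathbb E[h_j(s)\mid\xi].$$

Let $\tilde v$ be an independent copy of $v$. Cauchy–Schwarz and the multinomial theorem give

$$\mathrm{Adv}_D^2\le\sum_{j_1+\dots+j_{2n}\le D}\mathbb E\langle v,\tilde v\rangle^{j_1+\dots+j_{2n}}\prod_i\chi_{j_i}.$$

For $t\le D$ we have $0\le\mathbb E\langle v,\tilde v\rangle^t\le(D/d)^{t/2}$. By (14),

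$$\mathrm{Adv}_D^2\le\Big(1+\eta^2\sum_{j\ge4}\big(C^2a^2\sqrt{D/d}\big)^j\Big)^{2n}\le\exp\Big(O\Big(\frac{n\eta^2a^8D^2}{d^2}\Big)\Big)=1+o(1).\qquad∎$$

### E.3 The Reductions

If $\mathcal A$ takes a range bound as input, we supply $M_0=2^{\mathrm{poly}(n)}$. Under the null, this bound is valid below with probability $1-o(1)$.

*Proof of Theorem 2, part 2, for Problem A.* Draw $\gamma\sim\mathcal N(0,\delta^{-2}I)$. Run $\mathcal A$ on $n$ rows $(x_i,\langle x_i,\gamma\rangle+\xi_i)$. Declare "null" exactly when $\|\tilde\beta-\gamma\|\le1$. Under the null, this is correct whenever $\mathcal A$ is accurate.

Under the planted hypothesis, with probability $1-o(1)$ at most $2\eta n=\ell/(300\varepsilon)$ rows have $s_i\ne0$. Replace all such rows by zero. Given $v$, the new dataset is independent of $\langle\gamma,v\rangle\sim\mathcal N(0,\delta^{-2})$. So on the new dataset, the event $\|\tilde\beta-\gamma\|\le1$ has probability at most $\delta$.

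Apply Fact 18, conditioning on everything except the coins of $\mathcal A$. The test declares "null" with probability at most $o(1)+e^{\ell/300}(\delta+\delta/\varepsilon)=o(1)$. ∎

In Problem B, most rows follow a linear model whose coefficient vector is shifted along $v$, and the few remaining rows cancel the shift. We show that a private algorithm must follow the majority, and so reveals information about $v$.

*Proof of Theorem 2, part 2, for Problem B.* **The test.** Split the sample in half, and do the following independently on each half. Draw a standard Gaussian matrix $B\in\mathbb R^{d\times d}$ and $\gamma\sim\mathcal N(0,\delta^{-2}I)$. Run $\mathcal A$ on the rows $(Bx_i,\langle x_i,\gamma\rangle+\xi_i)$, and put $h=B^\top\tilde\beta-\gamma$. This produces vectors $h^{(1)}$ and $h^{(2)}$. Declare "null" exactly when both have norm at most $\alpha$ and

$$\langle h^{(1)},h^{(2)}\rangle<10\alpha^2/\sqrt d.$$

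For orthogonal $O$, the map $(x_i,B,\gamma)\mapsto(Ox_i,BO^\top,O\gamma)$ fixes the input of $\mathcal A$ and sends $h$ to $Oh$. So under the null, the law of $h$ is rotation invariant. Under the planted hypothesis and given $v$, it is invariant under rotations that fix $v$.

**The null hypothesis.** The input follows the linear model with $\Sigma=BB^\top$ and $\beta=B^{-\top}\gamma$. Moreover, $\|h\|=\|\tilde\beta-\beta\|_\Sigma$. By accuracy, rotation invariance and Chebyshev's inequality, the test is correct with probability at least $0.97-o(1)$.

**A nearby Gaussian sample.** Under the planted hypothesis, define the *clean* sample by replacing every $w$ with $\rho\xi$. With probability $1-o(1)$, this changes at most $2\eta n$ rows in each half.

Let $\omega=1-\lambda+\rho^2$. Since $\rho^2\le\lambda$, we have $1-o(1)\le\omega\le1$. Put $b=\rho/\omega\ge\rho$ and $T_v=(I-(1-\omega)vv^\top)^{1/2}$. A clean pair can be written as

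$$x=T_v\tilde x,\qquad\xi=b\langle x,v\rangle+\tilde\xi,$$

where $\tilde x\sim\mathcal N(0,I)$ and $\tilde\xi\sim\mathcal N(0,1-\rho^2/\omega)$ are independent of each other and of $v$. On the clean sample, the rows given to $\mathcal A$ are therefore

$$\big(\tilde B\tilde x_i,\ \langle\tilde x_i,\tilde\gamma\rangle+\tilde\xi_i\big),\qquad\text{where }\tilde B=BT_v\text{ and }\tilde\gamma=T_v(\gamma+bv).$$

We bound the probability, on the clean sample, of the event

$$E=\{\|h\|\le\alpha\text{ and }\langle h,v\rangle<b/2\}.$$

Let $r=\tilde B^\top\tilde\beta-\tilde\gamma=T_v(h-bv)$. On $E$ we have $\|r\|\le\alpha+b$ and $\langle r,v\rangle\le-b/3$. Since $b/\alpha\ge\sqrt{\ell/d}$ and $\ell\le d$, the event $E$ implies

$$\langle v,r/\|r\|\rangle\le-\tfrac16\sqrt{\ell/d}.\tag{15}$$

At a cost of $b\delta\le\delta$ in total variation, replace $\gamma+bv$ by an independent $\mathcal N(0,\delta^{-2}I)$ vector. Let $Y$ be the matrix $\tilde B$ with the extra row $\delta\tilde\gamma$. Given $v$, it has $d+1$ i.i.d. rows with law $\mathcal N(0,T_v^2)$.

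The vector $r$ is a function of $Y$ and of randomness independent of $(v,Y)$. Hence, given $Y$ and $r$, the density of $v$ on the sphere is proportional to

$$\exp\big(-\tfrac12(\omega^{-1}-1)\|Yv\|^2\big).$$

Except with probability $e^{-d}$, we have $\|Y\|\le5\sqrt d$. Fact 17 then applies, because $\omega^{-1}-1=o(1)$. It bounds the conditional probability of (15) by $e^{-\ell/144}$. Altogether, on the clean sample,

$$\Pr[E]\le\delta+e^{-d}+e^{-\ell/144}\le3e^{-\ell/144}.$$

**The planted hypothesis.** By Fact 18, on the actual sample

$$\Pr[E]\le o(1)+e^{\ell/300}\big(3e^{-\ell/144}+\delta/\varepsilon\big)=o(1).$$

Suppose $E$ occurs in neither half, and both vectors have norm at most $\alpha$. Then their components along $v$ contribute at least $b^2/4\ge25\alpha^2\ell/d\ge25\alpha^2/\sqrt d$ to the inner product. For the test to declare "null", the components orthogonal to $v$ must contribute less than $-15\alpha^2/\sqrt d$.

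Given $v$, those components are independent and rotation invariant in dimension $d-1$. By Chebyshev's inequality, the probability that they contribute this little while both norms are at most $\alpha$ is at most $0.01$. So the test is correct with probability at least $0.99-o(1)$. ∎
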